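# Which Compressibility Bounds Can Be Made Data-dependent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic and rate-distortion theoretic generalization bounds depend on the unknown data distribution. We ask when such a bound can be replaced by a *certificate*: a bound that is computed from data, is valid under every distribution, and is small whenever the original bound is small. Besides the $n$ training samples, a certificate may use $k$ spare ones. To reproduce a bound $\sqrt{B/n}$ at confidence $1-e^{-B}$, hold-out validation needs $k\asymp n$. We show that for fixed-size compressibility bounds, lossless or with a metric distortion, $k\asymp\sqrt{nB}$ is necessary and sufficient. The certificate comes from a new variable-size bound whose prior may depend on the entire training set. In contrast, hold-out is optimal for the Shannon mutual information bound, and for the rate-distortion bound whose distortion is the difference of generalization errors. We also determine, up to universal constants, the size of the best certificate for Sibson's information of every order.

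## I. Introduction and problem setup

Let $\mu$ be an unknown distribution on a data space $\mathcal Z$, let $\mathcal W$ be a hypothesis space, and let $\ell:\mathcal Z\times\mathcal W\to[0,1]$ be a loss. An algorithm $\mathcal A$ receives $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$ and returns $W\sim P_{W|S}$. The population risk of $w$ is $\mathcal L(w)=\mathbb E_\mu[\ell(Z,w)]$. Its empirical risk $\hat{\mathcal L}(t,w)$ on a dataset $t$ of any size is the average of $\ell(\cdot,w)$ over $t$. The generalization error is
$$\operatorname{gen}(t,w)=\mathcal L(w)-\hat{\mathcal L}(t,w).$$

This error can be bounded through the mutual information between $S$ and $W$ [2], [3], through Sibson's information [4], or through the rate needed to compress the algorithm [5]. Sefidgaran and Zaidi [1] pointed out that such bounds cannot be evaluated without knowing $\mu$. They introduced variable-size compressibility, in which the rate depends on the observed data. Whether an algorithm is compressible at a given rate, however, is in general still a property of $\mu$. This leaves a basic question. *If an algorithm happens to be compressible under the true distribution, can the resulting guarantee be established from the data?*

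Several lines of work are related. PAC-Bayes priors can depend on the data if they are differentially private [7] or are trained on a portion set aside [8]. Catoni's exchangeable priors [6] and the conditional mutual information framework [9], [10] use a ghost sample as large as the training set. The ghost sample was reduced to one point in [11] and to any number $k$ of points by Lu et al. [12]. For $k\le n$, the unpartitioned bound of [12] has order $\sqrt{I/k}$ for a conditional information $I$, so the denominator is that of hold-out validation. Elmecker-Plakolm and Wicker [13] certify stability bounds on the expected error by verifying the algorithm under arbitrary substitutions of about $\sqrt n$ points. In parametric selective inference, data carving [14] combines held-out data with what the training data still reveal after selection. On the negative side, Gastpar et al. [15], [16] showed that some algorithms admit no tight bound computed from the training set alone. These works do not determine how many spare samples an information or compressibility bound requires.

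**Contributions.** We determine this number for the main bounds considered in [1]–[5]. The table assumes rate at most $B$, confidence $1-e^{-B}$, distortion at most $\sqrt{B/n}$, and $\log n+C\le B\le k\le n$. Each entry is the worst case over learning problems, up to constants.

| Bound to be reproduced | Smallest certificate | Spare samples needed |
|---|---|---|
| Compressibility, lossless or metric | $\sqrt{B/n}+B/k$ | $\sqrt{nB}$ |
| Compressibility, signed distortion | $\sqrt{B/k}$ | $n$ |
| Shannon information | $\sqrt{B/k}$ | $n$ |
| Sibson information of order $\alpha>1$ | $\min\big\{\sqrt{B/k},\ \sqrt{\tfrac{\alpha B}{(\alpha-1)n}}+\tfrac Bk\big\}$ | $\sqrt{nB}$ for fixed $\alpha$ |

The positive results come from one device. We add to the training set a few spare samples chosen to be unfavorable to $W$, shuffle, and measure how many nats it takes to describe $W$ from the mixture. This data-dependent rate is divided by a number as large as $k/4$, and no square root is taken. The converses hold for all certificates, including those with full knowledge of the algorithm and unlimited computation.

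Section II defines certificates. Section III gives the general bounds, and Section IV applies them and states the converses. Proofs are in the appendices.

*Notations.* The sets $\mathcal Z$ and $\mathcal W$ are finite, and no constant depends on their sizes. Logarithms are natural, $[x]_+=\max(x,0)$, and $c,C,\delta_0$ are positive universal constants. We write $\kappa=\log(1/\delta)$ and assume $\kappa\ge1$. As in [1],
$$\mathcal G^\delta=\{\nu_{S,W}:D_{KL}(\nu_{S,W}\|P_{S,W})\le\kappa\}.$$
Let $\rho(w,w')=\max_z|\ell(z,w)-\ell(z,w')|$, and let $\mathcal B(w,r)$ be the closed $\rho$-ball. With $\alpha'=\alpha/(\alpha-1)$, Sibson's information is
$$I_\alpha(S;W)=\alpha'\log\sum_w\big(\mathbb E_S[P_{W|S}(w|S)^\alpha]\big)^{1/\alpha}.$$
It is nondecreasing in $\alpha$, with limits $I(S;W)$ at $\alpha=1$ and maximal leakage at $\alpha=\infty$ [4], [17].

## II. Certifiable compressibility

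We first recall the fixed-size bound of [5], in the form given in [1, Section II]. Define
$$\mathfrak{RD}(\epsilon;\nu)=\inf_{P_{\hat W|S}}\big\{I(S;\hat W):\ \mathbb E[\operatorname{gen}(S,W)-\operatorname{gen}(S,\hat W)]\le\epsilon\big\},$$
where $(S,W)\sim\nu$ and $\hat W\in\mathcal W$. With probability at least $1-\delta$,
$$\operatorname{gen}(S,W)\le\sqrt{\frac{\sup_{\nu\in\mathcal G^\delta}\mathfrak{RD}(\epsilon;\nu)+\kappa}{2n}}+\epsilon.\tag{1}$$
We call this distortion *signed*. The bound is usually evaluated by taking $\hat W=W$, or by using a Lipschitz loss and quantizing $W$. These choices give the *lossless* and *metric* rates
$$\mathfrak R(0;\nu)=I_\nu(S;W),\qquad \mathfrak R(\epsilon;\nu)=\min_{P_{\hat W|W}}\{I(W;\hat W):\mathbb E\rho(W,\hat W)\le\epsilon\}\quad(\epsilon>0).$$
Since $\mathfrak{RD}(2\epsilon;\nu)\le\mathfrak R(\epsilon;\nu)$, the condition
$$\sup_{\nu\in\mathcal G^\delta}\mathfrak R(\epsilon;\nu)\le R\tag{2}$$
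implies that, with probability at least $1-\delta$,
$$\operatorname{gen}(S,W)\le\sqrt{(R+\kappa)/(2n)}+2\epsilon.\tag{3}$$

An algorithm may satisfy (2) under some distributions and overfit under others. A bound that is reported without knowledge of $\mu$ must be correct in both cases.

**Definition 1 (Certificate).** Let $S'\sim\mu^{\otimes k}$ be independent of $(S,W)$. A $(k,\delta)$-*certificate* for $\mathcal A$ is a possibly randomized function $\Delta$ of $(S,W,S')$ such that
$$\mathbb P\big(\operatorname{gen}(S,W)\le\Delta\big)\ge1-\delta\quad\text{for every }\mu.$$

A certificate may depend on $\mathcal A$ and $\ell$ in any way. It may ignore spare samples, so increasing $k$ never hurts. The standard example is hold-out validation,
$$\Delta=\hat{\mathcal L}(S',W)-\hat{\mathcal L}(S,W)+\sqrt{\kappa/(2k)}.\tag{4}$$

## III. General data-dependent bounds from spiked datasets

### A. Tail bound

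Let $k\ge1$ and $m=\lceil k/4\rceil$. Fix $\theta\in(0,m]$, and set
$$\lambda=\theta/m,\qquad v_w(z)=1+\lambda\ell(z,w).$$
After training, accept each spare sample $z$ independently with probability $v_W(z)/2$. Let $V$ consist of the first $m$ accepted samples. We call $T=(S,V)$ the *spiked dataset*.

A *symmetric prior* assigns to each $t\in\mathcal Z^{n+m}$ a distribution $\pi_t$ on $\mathcal W$ that does not depend on the order of $t$. For a distribution $q$ on $\mathcal W$, define the variable-size rates
$$R^0(q)=\log\frac{P_{W|S}(W|S)}{q(W)},\qquad R^r(q)=-\log q\big(\mathcal B(W,r)\big)\quad(r>0).$$
The first is the rate in the disintegrated PAC-Bayes bound [6], [18]. The second is the idealized lossy code length of [19].

**Theorem 1.** *For every symmetric prior and every $r\ge0$,*
$$\Delta=\min\Big\{1,\ \hat{\mathcal L}(T,W)-\hat{\mathcal L}(S,W)+\frac{2}{\theta}\big[R^r(\pi_T)+\kappa\big]_++4r\Big\}\tag{5}$$
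*is a $(k,\delta)$-certificate, where $\Delta=1$ if fewer than $m$ samples are accepted.*

The prior sees every training point. It may, for instance, rerun $\mathcal A$ on subsets of $T$. Symmetric priors go back to Catoni [6]. The new step is to bias the additional samples by the loss of $W$.

To see why this helps, suppose that $W$ was selected from many hypotheses because its training loss was unusually low. The spike removes part of its advantage, other hypotheses overtake it, and $W$ becomes expensive to describe from $T$.

### B. Comparison with distribution-dependent priors

Let $(s,v)$ be a uniformly random reordering of $t$, with $s$ its first $n$ entries. Define the *plug-in prior*
$$\pi^*_t(w)\ \propto\ \frac{\mathbb E_{(s,v)}\big[P_{W|S}(w|s)\prod_{z\in v}v_w(z)\big]}{\big(1+\lambda\hat{\mathcal L}(t,w)\big)^m}.\tag{6}$$
It does not involve $\mu$, yet it competes with every prior that does.

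**Theorem 2.** *Let $\Delta$ be given by (5) with $\pi=\pi^*$. For every $\mu$ and every distribution $q$ on $\mathcal W$, with probability at least $1-3\delta-e^{-k/8}$,*
$$\Delta\le\frac{2[R^{r/2}(q)]_++5\log\mathbb E\big[e^{\theta|\operatorname{gen}(S,W)|}\big]+9\kappa+4}{\theta}+\frac{2\theta}{n}+8r.\tag{7}$$

The certificate is therefore small when $W$ has a short description and the generalization error has light tails. Theorems 5 and 6 show that neither property suffices alone.

## IV. Applications

### A. Rate-distortion theoretic bounds

The supremum over $\mathcal G^\delta$ in (2) supplies both properties.

**Theorem 3.** *Fix $\epsilon\ge0$. Use (5) with $\pi=\pi^*$, $r=8\epsilon$ and $\theta=\min\{m,\sqrt{n\kappa},\kappa/(4\epsilon)\}$. Whenever $\mu$ satisfies (2), with probability at least $1-5\delta$,*
$$\Delta\le184\,\frac{R+\kappa}{\kappa}\,\max\Big\{\sqrt{\frac\kappa n},\ \epsilon,\ \frac\kappa k\Big\}.$$

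The certificate does not need to know $R$. If $R\le\kappa$, it reproduces (3) up to a constant once $k\ge\sqrt{n\kappa}$. For example, suppose that $\delta=1/n$ and that under $\mu$ the algorithm has polynomially many possible outputs, which are not known in advance. Then $\sqrt{n\log n}$ spare samples certify an error of order $\sqrt{(\log n)/n}$. Hold-out with the same samples certifies only $((\log n)/n)^{1/4}$.

The term $\kappa/k$ is necessary, even when compression never fails.

**Theorem 4.** *For all $n\ge1$, $k\ge0$ and $\delta\le\delta_0$, there is a deterministic algorithm with the following property. For every $(k,\delta)$-certificate there is a $\mu$ under which $W$ takes at most $C(1+\sqrt n/(k+1))$ values, and yet, with probability at least $3/4$,*
$$\Delta\ge c\min\{1,\kappa/k\}.$$

In particular, without spare samples the certificate for a highly compressible algorithm may have constant size. The signed distortion behaves differently from the metric one.

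**Theorem 5.** *For all $1\le k\le n$, $\delta\le\delta_0$ and $\epsilon>0$, there is a deterministic algorithm with the following property. For every $(k,\delta)$-certificate there is a $\mu$ under which $|\operatorname{gen}(S,W)|\le\epsilon$ surely and $\mathfrak{RD}(\epsilon;\nu)=0$ for all $\nu\ll P_{S,W}$, and yet, with probability at least $3/4$,*
$$\Delta\ge c\min\{1,\sqrt{\kappa/k}\}.$$

Under this $\mu$ the algorithm is also variable-size compressible in the sense of [1, Definition 2], with rate zero, distortion $\epsilon^2$ and any confidence level. So neither (1) nor that definition yields, in general, a better certificate than hold-out.

### B. Information-theoretic bounds

Without the supremum over $\mathcal G^\delta$, a small lossless rate no longer helps.

**Theorem 6.** *For all $1\le k\le n$ and $\delta\le\delta_0$, there is a deterministic algorithm with the following property. For every $(k,\delta)$-certificate there is a $\mu$ under which*
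$$I(S;W)\le I_{1+k/n}(S;W)\le\tfrac12\log(n/k)+C,$$
*and $W$ lies in a fixed set of size $C\sqrt{n/k}$ with probability at least $1-\delta/2$. Yet, with probability at least $3/4$,*
$$\Delta\ge c\min\Big\{1,\ \frac{\kappa}{\sqrt{k\,(\kappa+\log(n/k))}}\Big\}.$$

Small mutual information is known to permit heavy tails [20]. Here the $(1-\delta)$-quantile of the error is only $O(\sqrt{(\kappa+\log(n/k))/n})$, by a union bound over the fixed set. The algorithm does generalize at the required confidence, but the data cannot establish it.

These results locate the transition between Shannon and Sibson information. Let $\mathsf w_\alpha(n,k,B)$ be the infimum of all $x$ such that every learning problem has a $(k,e^{-B})$-certificate with $\mathbb P(\Delta\le x)\ge2/3$ whenever $I_\alpha(S;W)\le B$.

**Theorem 7.** *For all $\alpha\in[1,\infty]$, $1\le k\le n$ and $B\ge\log(n/k)+C$, up to universal constants,*
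$$\mathsf w_\alpha(n,k,B)\asymp\min\Big\{1,\ \sqrt{\frac Bk},\ \sqrt{\frac{\alpha}{\alpha-1}\cdot\frac Bn}+\frac Bk\Big\}.$$

For $k\gg B$, hold-out is thus of optimal order exactly when $\alpha-1\lesssim k/n$.

## V. Conclusion and future works

Bounds of the same order can differ greatly in the data needed to verify them. Lossless and metric compressibility bounds need about $\sqrt{nB}$ spare samples. The Shannon bound and the signed rate-distortion bound need a validation set comparable to the training set.

Three questions remain open. First, Theorem 3 is shown to be optimal only for $R\lesssim\kappa$, and we do not know whether its factor $(R+\kappa)/\kappa$ is necessary for larger rates. Second, evaluating (6) directly requires running the algorithm on all splits of $T$. Theorem 1 accepts any symmetric prior, so efficient choices may exist for particular algorithms. Third, the coupling coefficient of [1, Theorem 7] perturbs only the law of $S$, and its price is not determined by our results.

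# Appendices

Appendix A describes two constructions used in the converses. Appendix B proves the theorems and then the two lemmas. In the converses, $N=n+k$ and $\delta_0$ is sufficiently small.

## Appendix A. Constructions for the converse results

### A.1. A selection problem with decoys

Fix $k\ge1$ and $H\ge2\sqrt{k\kappa}$. Set
$$\eta=\frac{\kappa}{4H},\qquad\beta=\frac{H}{2k},\qquad\text{so that }\beta\ge8\eta.$$
A data point is $z=(\xi,u)$ with $\xi\in\{\pm1\}^M$ and $u\in\{1,\dots,1000n^2\}$. The hypotheses are $0,1,\dots,M$, with $\ell(z,0)=0$ and $\ell(z,w)=(1+\xi_w)/2$.

Let $X_w$ be the sum of the column $\xi_w$ over $S$, and let $Y_w$ be its sum over all $N$ samples. The algorithm $\mathcal A_H$ returns the smallest $w\ge1$ with $X_w$ in the *window* $[-H/4,0]$. It returns $0$ if there is no such $w$ or if $S$ contains a repeated point.

We use distributions under which $u$ is uniform and $u,\xi_1,\dots,\xi_M$ are independent. Each column has a law $P_b(x)=e^{bx}/(2\cosh b)$, and hence risk $(1+\tanh b)/2$. A column is *fair* if $b=0$, *biased* if $b=\eta$, a *decoy* if $b=\beta$, and *inert* if $b=\infty$, meaning that it always equals $+1$.

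Let $\omega$ be the probability that a fair column falls in the window. Define $a_0=5/\omega$, and define $a_\beta,a_\eta$ by the identities
$$a_\beta P_\beta^{\otimes N}=a_0e^{\beta(Y-H)}P_0^{\otimes N},\qquad a_\eta P_\eta^{\otimes N}=\frac{a_0}{200}e^{\eta(Y-H)}P_0^{\otimes N}.\tag{8}$$
In particular, $a_\beta=a_0e^{-\beta H}\cosh^N\beta$.

Under the prior $\Pi_0$ on $\mu$, each column is independently fair with probability $a_0/M$, a decoy with probability $a_\beta/M$, and inert otherwise. The prior $\Pi_1$ moves probability $a_\eta/M$ from inert to biased. Decoys are rarely selected. Their role is to hide the many biased columns that lie above the window.

**Lemma 1.** *For $\delta\le\delta_0$ and $M$ large enough, the following hold.*

1. *For a fair column, each of $X$ and $Y$ falls in any given interval of length $H/4$ with probability at most $2\omega$. Moreover, $a_0\le14(1+16\sqrt n/H)$.*
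2. *$a_\beta P_\beta(X\in[-H/4,0])\le5e^{-3H^2/(8k)}$.*
3. *If $\mu\sim\Pi_0$, every $(k,\delta)$-certificate for $\mathcal A_H$ satisfies $\Delta\ge\frac12\tanh\eta$ with probability at least $0.95$.*

### A.2. Hiding the algorithm in the data

Fix $\mathcal Z$, $\ell$ and $\mathcal W$ with a distinguished hypothesis $0$. A *set algorithm* is deterministic, ignores the order of its input, and returns $0$ on inputs with a repeated point. Its *view* consists of the $N$ samples and its outputs on all their $n$-subsets.

**Lemma 2.** *There is a single deterministic algorithm $\tilde{\mathcal A}$, acting on tagged points $(z,\tau)$ with loss $\ell(z,w)$, with the following properties.*

1. *To each $\mu$ and each set algorithm $\mathcal A'$ corresponds a random distribution $\tilde\mu$. Under every realization of $\tilde\mu$, the untagged points have law $\mu$, and $\tilde{\mathcal A}$ returns the output of $\mathcal A'$ on them.*
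2. *To each certificate $\tilde\Delta$ for $\tilde{\mathcal A}$ corresponds a randomized function $\Delta$ of the view. For every $(\mu,\mathcal A')$, its joint law with the untagged data equals that of $\tilde\Delta$, averaged over $\tilde\mu$.*

Thus $\Delta$ is valid for all pairs $(\mu,\mathcal A')$. If $\Delta\ge x$ with probability at least $3/4$ for one pair, the same holds for $\tilde\Delta$ under some realization of $\tilde\mu$.

## Appendix B. Proofs

### B.1. Proof of Theorem 1

Extend $S'$ to an infinite i.i.d. sequence, so that $V$ is always defined. This suffices for validity, because $\Delta=1$ whenever the extension is needed. Given $(S,W)$, the entries of $V$ are i.i.d. with law $\mu(z)v_W(z)/(1+\lambda\mathcal L(W))$. Put
$$\bar v_t(w)=1+\lambda\hat{\mathcal L}(t,w),\qquad\Psi(t,w)=\Big(\frac{1+\lambda\mathcal L(w)}{\bar v_t(w)}\Big)^m.$$

Let $\mathbb E_0$ denote expectation under $T\sim\mu^{\otimes(n+m)}$. Changing measure cancels the numerator of $\Psi$:
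$$\mathbb E\big[e^{-R^r(\pi_T)}\Psi(T,W)\big]=\mathbb E_0\sum_wP_{W|S}(w|S)\,e^{-R^r(\pi_T)}\,\frac{\prod_{z\in V}v_w(z)}{\bar v_T(w)^m},$$
where the rate is evaluated at $W=w$. We claim that the right side is at most
$$e^{2\theta r}\,\mathbb E_0\sum_{\hat w}\pi_T(\hat w)\frac{\prod_{z\in V}v_{\hat w}(z)}{\bar v_T(\hat w)^m}.\tag{9}$$
For $r=0$ this is immediate. For $r>0$, expand $\pi_T(\mathcal B(w,r))$ as a sum over $\hat w$. If $\rho(w,\hat w)\le r$, then $e^{-\lambda r}\le v_w/v_{\hat w}\le e^{\lambda r}$, so replacing $w$ by $\hat w$ in the fraction costs at most $e^{2\theta r}$. Summing over $w$ gives (9).

Condition on the multiset $\langle T\rangle$. This fixes $\pi_T$ and $\bar v_T$, and under $\mathbb E_0$ it makes $V$ a sample without replacement from $T$. Maclaurin's inequality states that the average product over $m$-subsets of nonnegative numbers is at most the $m$-th power of their mean. Hence (9) is at most $e^{2\theta r}$.

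By Markov's inequality, with probability at least $1-\delta$,
$$\log\Psi(T,W)\le R^r(\pi_T)+\kappa+2\theta r.$$
The derivative of $x\mapsto m\log(1+\lambda x)$ on $[0,1]$ lies in $[\theta/2,\theta]$. Therefore
$$\operatorname{gen}(T,W)\le\frac2\theta[R^r(\pi_T)+\kappa]_++4r.$$
Finally, $\operatorname{gen}(S,W)=\operatorname{gen}(T,W)+\hat{\mathcal L}(T,W)-\hat{\mathcal L}(S,W)$. ∎

### B.2. Proof of Theorem 2

Each spare sample is accepted with probability at least $1/2$. By Hoeffding's inequality, fewer than $m$ are accepted with probability at most $e^{-k/8}$. We again work with the extended sequence.

Let $\bar\pi_T$ be the conditional law of $W$ given $\langle T\rangle$. By Bayes' rule, it is given by (6) with $\mathcal L(w)$ in place of $\hat{\mathcal L}(t,w)$. Thus
$$\pi^*_T(w)=\bar\pi_T(w)\Psi(T,w)/\bar\Psi,\qquad\bar\Psi=\mathbb E[\Psi(T,W)\mid\langle T\rangle].$$
Since $\log\Psi(T,\cdot)$ is $2\theta$-Lipschitz for $\rho$,
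$$R^r(\pi_T^*)\le R^r(\bar\pi_T)-\log\Psi(T,W)+\log\bar\Psi+2\theta r.\tag{10}$$

Next we use the competitive optimality of the true law, a standard source coding argument (cf. [19]):
$$\mathbb E\big[e^{R^r(\bar\pi_T)-R^{r/2}(q)}\big]\le1.\tag{11}$$
For $r=0$, this reads $\mathbb E[q(W)/\bar\pi_T(W)]\le1$. For $r>0$, the conditional expectation given $\langle T\rangle$ is
$$\sum_{\hat w}q(\hat w)\sum_{w\in\mathcal B(\hat w,r/2)}\frac{\bar\pi_T(w)}{\bar\pi_T(\mathcal B(w,r))}.$$
Each inner sum is at most one, because $\mathcal B(w,r)\supseteq\mathcal B(\hat w,r/2)$.

Now put
$$\Sigma=\sum_{z\in V}\big(\mathcal L(W)-\ell(z,W)\big),\qquad\Gamma=|\operatorname{gen}(S,W)|+\frac{|\Sigma|}{n+m}.$$
The identity $(n+m)\operatorname{gen}(T,W)=n\operatorname{gen}(S,W)+\Sigma$ gives
$$|\log\Psi(T,W)|\le\theta\Gamma,\qquad\hat{\mathcal L}(T,W)-\hat{\mathcal L}(S,W)\le\Gamma.$$
Given $(S,W)$, the mean of $\Sigma$ is $-\theta\operatorname{Var}_\mu(\ell(\cdot,W))/(1+\lambda\mathcal L(W))$, which lies in $[-\theta/4,0]$. Hoeffding's lemma then yields
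$$\Lambda:=\log\mathbb E[e^{\theta\Gamma}]\le\log\mathbb E\big[e^{\theta|\operatorname{gen}(S,W)|}\big]+\log2+\frac{3\theta^2}{8n}.\tag{12}$$

We also have $\mathbb E\bar\Psi\le e^\Lambda$. By (11) and Markov's inequality, with probability at least $1-3\delta$,
$$R^r(\bar\pi_T)\le R^{r/2}(q)+\kappa,\qquad\theta\Gamma\le\Lambda+\kappa,\qquad\log\bar\Psi\le\Lambda+\kappa.$$
Substituting in (10) and (5) gives
$$\Delta\le\frac{2[R^{r/2}(q)]_++5\Lambda+9\kappa}{\theta}+8r.$$
Together with (12), this is (7). ∎

### B.3. Proof of Theorem 3

Let $B=R+\kappa$. We bound the two terms of (7), with $q=P_W$.

*The rate.* Let $F$ be the event $R^{4\epsilon}(P_W)>2R+\kappa+2$. Suppose that $\mathbb P(F)\ge\delta$. Then $\nu=P_{S,W}(\cdot\mid F)$ belongs to $\mathcal G^\delta$, and $\nu_W\le e^\kappa P_W$.

If $\epsilon=0$, then $\nu_{W|S}\ge P_{W|S}$ on $F$. Hence $I_\nu(S;W)>R$, contradicting (2).

If $\epsilon>0$, take $\hat W$ attaining $\mathfrak R(\epsilon;\nu)$, and let $W'$ be a conditionally independent copy of $W$ given $\hat W$. Then $I(W;W')\le R$ and $\mathbb E\rho(W,W')\le2\epsilon$. The event $\rho(W,W')\le4\epsilon$ has probability at least $1/2$. Under $\nu_W\otimes\nu_W$ its probability is at most $e^{-2R-2}$, by the definition of $F$. Data processing gives $R\ge\frac12(2R+2)-\log2$, again a contradiction.

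Thus $\mathbb P(F)<\delta$.

*The exponential moment.* Take any $\nu\ll P_{S,W}$, and let $t=\max\{1,D_{KL}(\nu\|P_{S,W})/\kappa\}$. By convexity,
$$\nu'=t^{-1}\nu+(1-t^{-1})P_{S,W}\in\mathcal G^\delta.$$
So there is a channel $P_{\hat W|W}$ with $I(S;\hat W)\le R$ and $\mathbb E\rho(W,\hat W)\le\epsilon$ under $\nu'$. For $\epsilon=0$ it is the identity. Conditioning on the mixture component increases mutual information by at most $\log2$. Under $\nu$, the same channel therefore satisfies
$$I(S;\hat W)\le t(R+1),\qquad\mathbb E\rho(W,\hat W)\le t\epsilon.$$
It follows that $D_{KL}(\nu_{S,\hat W}\|P_S\otimes\nu_{\hat W})+\log2\le3tB$.

For fixed $w$ and $a>0$, Hoeffding's lemma gives
$$\mathbb E_{P_S}\big[e^{a|\operatorname{gen}(S,w)|}\big]\le2e^{a^2/(8n)}.\tag{13}$$
The Donsker–Varadhan inequality, optimized over $a$, now yields
$$\mathbb E_\nu|\operatorname{gen}(S,W)|\le\sqrt{3tB/(2n)}+2t\epsilon.$$
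Recall that $\theta\le\sqrt{n\kappa}$, $\theta\epsilon\le\kappa/4$ and $D_{KL}(\nu\|P_{S,W})\ge(t-1)\kappa$. By the Gibbs variational formula,
$$\log\mathbb E\big[e^{\theta|\operatorname{gen}(S,W)|}\big]\le\sup_{t\ge1}\Big\{\sqrt{3t\kappa B/2}+\frac{t\kappa}2-(t-1)\kappa\Big\}\le\kappa+\frac{3B}4.$$

*Conclusion.* We have $2\theta/n\le2\kappa/\theta$ and $8r\le16\kappa/\theta$. Hence (7) gives $\Delta\le46B/\theta$ with probability at least $1-4\delta-e^{-k/8}$. This proves the claim when $k\ge8\kappa$. For smaller $k$, the claimed bound exceeds one. ∎

### B.4. Proof of Theorem 4

Replacing $k$ by $\max\{k,\lceil\kappa\rceil\}$, we may assume $k\ge\kappa$. Use Appendix A.1 with $H=4k$, so that $\beta=2$ and $\eta=\kappa/(16k)$. Let $\tilde{\mathcal A}$ be the algorithm of Lemma 2 for this problem. Given a certificate for it, let $\Delta$ be the associated function of the view.

Applied to the view of $\mathcal A_H$, this function is a certificate for $\mathcal A_H$. By Lemma 1, under $\Pi_0$ it is at least $\frac12\tanh\eta$ with probability at least $0.95$.

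For each $\mu$, let $\mathcal A_\mu$ agree with $\mathcal A_H$, except that it returns $0$ in place of any decoy. The two views differ only if some decoy falls in the window on some $n$-subset. That decoy must have $Y\in[-2k,k]$. By (8) and Lemma 1, the expected number of such decoys is at most
$$a_0\cdot6\omega\cdot e^{-6k}=30e^{-6k}\le0.01.$$

By Markov's inequality, there are more than $20a_0$ fair columns with probability at most $0.05$. Hence some $\mu$ has at most $20a_0$ fair columns and gives $\Delta\ge\frac12\tanh\eta$, on the view of $\mathcal A_\mu$, with probability at least $3/4$.

Inert columns are never selected. So $\mathcal A_\mu$ has at most $20a_0+1\le C(1+\sqrt n/k)$ outputs under $\mu$. Lemma 2 transfers both facts to $\tilde{\mathcal A}$. ∎

### B.5. Proof of Theorem 5

*An encrypted table of losses.* Let $K$ be large, and let $\mathcal U$ be the family of $n$-subsets of $\{1,\dots,K\}$. A data point is $(u,x)$, with a *name* $u\le K$ and $x\in\{0,1\}^{\mathcal U}$. A hypothesis is either $0$, which has zero loss, or a pair $(U,y)$ with $U\in\mathcal U$ and $y\in\{0,1\}^K$. Set
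$$\ell\big((u,x),(U,y)\big)=\begin{cases}1/2,&u\in U,\\ x(U)\oplus y(u),&u\notin U.\end{cases}$$

Given bits $b(u,U)$, draw independent uniform bits $p(u,U)$. Let $\mu$ be the law of $(u,\,b(u,\cdot)\oplus p(u,\cdot))$ for uniform $u$. If the training names are distinct and form the set $U$, let $\mathcal A'$ return $(U,p(\cdot,U))$. Otherwise let it return $0$. In the first case,
$$\operatorname{gen}(S,W)=\frac1K\sum_{u\notin U}\Big(b(u,U)-\frac12\Big).\tag{14}$$

Let $\mathcal N$ be the set of names among the $N$ samples. The bits $p(\cdot,U)$ are revealed only when $U\subseteq\mathcal N$. Given the names, the law of the view therefore depends on $b$ only through the entries with $U\cup\{u\}\subseteq\mathcal N$.

*Two random tables.* Let $j=\lfloor n/(2k)\rfloor$ and $\eta=\sqrt{\kappa/(22k)}$. Attach to each $(j+1)$-set of names $J$ an independent Gaussian $g_J$ of variance one. Its mean is $0$ under $\mathbb P_0$ and $\eta\binom nj^{-1/2}$ under $\mathbb P_1$. For $u\notin U$, set
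$$f(u,U)=\binom nj^{-1/2}\sum_{J\subseteq U,\ |J|=j}g_{J\cup\{u\}},\qquad b(u,U)=\mathbf 1\{f(u,U)>0\}.$$
For $u\in U$, set $b(u,U)=0$.

For fixed $U$, the variables $f(u,U)$ involve disjoint families of Gaussians. They are thus independent with variance one, and have mean $0$ under $\mathbb P_0$ and $\eta$ under $\mathbb P_1$. Let $\tau=(\Phi(\eta)-1/2)/2$, where $\Phi$ is the normal distribution function.

Apply Hoeffding's inequality and a union bound over the at most $K^n$ sets $U$. For $K$ large, each of the following has probability at least $1-\delta$:

- under $\mathbb P_0$, the quantity (14) is at most $\epsilon$ in absolute value for every $U$;
- under $\mathbb P_1$, it exceeds $\tau$ for every $U$.

*Comparing the views.* Given the names, the view depends on the Gaussians only through those with $J\subseteq\mathcal N$. Their two mean vectors are at squared distance
$$\gamma^2\le\eta^2\frac{\binom N{j+1}}{\binom nj}=\eta^2\frac N{j+1}\prod_{i=0}^{j-1}\Big(1+\frac{k-1}{n-i}\Big)\le4ek\eta^2\le\frac\kappa2.$$
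Under $\mathbb P_0$, their likelihood ratio is $e^{\gamma G-\gamma^2/2}$ with $G$ standard normal. On the event $G\ge-3$, which has probability above $0.99$, it is at least $\sqrt\delta$.

Take $\tilde{\mathcal A}$ and $\Delta$ from Lemma 2. Let $F$ be the event that the training names are distinct and $\Delta\le\tau$. Validity gives $\mathbb P_1(F)\le2\delta$. Hence $\mathbb P_0(F)\le2\sqrt\delta+0.01$.

For $K$ large, the training names are distinct with probability at least $0.99$. So some choice of $(b,p)$ has $|\operatorname{gen}(S,W)|\le\epsilon$ surely and $\mathbb P(\Delta>\tau)\ge3/4$. Here $\tau\ge c\min\{1,\sqrt{\kappa/k}\}$. Lemma 2 transfers this to $\tilde{\mathcal A}$, and the choice $\hat W\equiv0$ shows that $\mathfrak{RD}(\epsilon;\nu)=0$. ∎

### B.6. Proof of Theorem 6

Let $\alpha=1+k/n$ and $\kappa'=\kappa+4\log(n/k)$. Use $\mathcal A_H$ with $H=2\sqrt{k\kappa'}$, so that
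$$\beta=\sqrt{\kappa'/k},\qquad\eta=\kappa/(8\sqrt{k\kappa'}).$$
With $\Pi_0$-probability at least $0.9$, there are at most $20a_0$ fair columns and at most $20a_\beta$ decoys. By Lemma 1, one such $\mu$ gives $\Delta\ge\frac12\tanh\eta$ with probability at least $3/4$. Fix it.

Put $J=20a_0+1\le C\sqrt{n/k}$. At most $J$ possible outputs are not decoys. By Lemma 1, the probability that $W$ is a decoy is
$$p\le100e^{-3\kappa'/2}\le\delta/2.$$
The number of decoys is at most $Je^{N\beta^2/2}\le Je^{\kappa'/(\alpha-1)}$. Apply Hölder's inequality to the two groups of outputs:
$$\sum_wP_W(w)^{1/\alpha}\le J^{1/\alpha'}\Big(1+(pe^{\kappa'})^{1/\alpha}\Big).$$
We have $pe^{\kappa'}\le100\sqrt\delta\,(k/n)^2\le(k/n)^2$ and $\alpha\le2$. Since the algorithm is deterministic,
$$I_\alpha(S;W)=\alpha'\log\sum_wP_W(w)^{1/\alpha}\le\log J+\alpha'k/n\le\log J+2.\qquad∎$$

### B.7. Proof of Theorem 7

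Here $\kappa=B$.

*Upper bounds.* The constant $1$ is a certificate. Since $I(S;W)\le B$, (13) and the Donsker–Varadhan inequality give
$$\mathbb E|\operatorname{gen}(S,W)|\le\sqrt{(B+\log2)/(2n)}.$$
So (4) satisfies $\mathbb E|\Delta|\le C\sqrt{B/k}$, and Markov's inequality gives the second term.

For the third term, we may assume $\alpha>1$ and $k\ge8B$. Hölder's inequality and (13) give
$$\log\mathbb E\big[e^{\theta|\operatorname{gen}(S,W)|}\big]\le\frac{I_\alpha(S;W)+\log2}{\alpha'}+\frac{\alpha'\theta^2}{8n}.$$
The negative part of an information density has mean at most one. Hence $\mathbb E[R^0(P_W)]_+\le B+1$, and $R^0(P_W)\le10(B+1)$ with probability at least $0.9$. Apply Theorem 2 with $r=0$, $q=P_W$ and $\theta=\min\{m,\sqrt{nB/\alpha'}\}$. It gives $\Delta\le CB/\theta$ with probability at least $2/3$.

*Lower bounds.* In Theorem 4, $I_\alpha(S;W)$ is at most the logarithm of the number of outputs, and so at most $B$. Thus $\mathsf w_\alpha\ge c\min\{1,B/k\}$. It remains to prove
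$$\mathsf w_\alpha\ge c\min\big\{1,\sqrt{B/k},\sqrt{\alpha'B/n}\big\}.\tag{15}$$

For $\alpha\le2$, apply Theorem 6 with $k'=\max\{k,\lceil(\alpha-1)n\rceil\}\le n$ in place of $k$. Then $\alpha\le1+k'/n$ and $\log(n/k')\le B$. We obtain $\mathsf w_\alpha\ge c\min\{1,\sqrt{B/k'}\}$, which implies (15).

For $\alpha>2$, use the classical two-point argument. Take $\mathcal Z=\{\pm1\}$ and a single hypothesis with loss $(1+z)/2$. Compare $P_0$ with $P_\eta$ for $\eta=\sqrt{B/(2N)}$. On the event $Y\ge-10\sqrt N$, the likelihood ratio is at least $\sqrt\delta$. Validity under $P_\eta$ therefore forces
$$\hat{\mathcal L}(S,W)+\Delta\ge\tfrac12+\tfrac12\tanh\eta$$
with $P_0$-probability at least $0.98$. Also, $\hat{\mathcal L}(S,W)\le1/2$ with probability at least $1/2$. Hence $\Delta\ge\frac12\tanh\eta$ with probability above $1/3$, which gives (15). ∎

### B.8. Proof of Lemma 1

*Part 1.* For a fair column, $X$ is symmetric and unimodal on a lattice of span two, and $H/4\ge1$. An interval of length $H/4$ contains no more lattice points than $[-H/4,H/4]$, which contains the most likely ones. Its probability is thus at most $2\omega$. Adding an independent variable preserves this bound, so it also holds for $Y$.

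The interval $[-2\sqrt n,2\sqrt n]$ has probability at least $3/4$, and is covered by at most $1+16\sqrt n/H$ intervals of length $H/4$. This gives the bound on $a_0$.

*Part 2.* In the window, $e^{\beta X}\le1$. Therefore
$$a_\beta P_\beta(X\in[-H/4,0])\le a_0\omega e^{-\beta H}\cosh^k\beta\le5e^{k\beta^2/2-\beta H}=5e^{-3H^2/(8k)}.$$

*Part 3.* We begin with the second-moment method for sparse mixtures [21]. Let $\mathbb P_i$ be the joint law when $\mu\sim\Pi_i$. The observed columns are i.i.d. with some law $Q_i$ on $\{\pm1\}^N$, and
$$Q_1-Q_0=\frac{a_\eta}M\big(P_\eta^{\otimes N}-P_\infty^{\otimes N}\big).$$
By (8),
$$M\chi^2(Q_1\|Q_0)\le\frac{a_0}{200^2}\,\mathbb E_{P_0}\Big[\frac{e^{2\eta(Y-H)}}{1+e^{\beta(Y-H)}}\Big]+\frac{a_\eta^2}{M-a_0-a_\beta}.$$
Since $\beta\ge8\eta$, the fraction in the expectation is at most $e^{-2\eta|Y-H|}$. Split the line into intervals of length $H/4$, starting at $H$. By Part 1, the expectation is at most $4\omega\sum_{i\ge0}e^{-i\kappa/8}\le8\omega$.

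For $M$ large, it follows that $M\chi^2\le0.002$. The likelihood ratio $L=\prod_w(Q_1/Q_0)(\text{column }w)$ then has mean one and variance at most $e^{0.002}-1$ under $\mathbb P_0$. Thus $\mathbb P_0(L<1/2)\le0.01$.

Let $E$ be the event that $W$ is fair, $|Y_W|\le H$ and $L\ge1/2$. Under $\mathbb P_0$, apart from $L<1/2$, it can fail in four ways:

- A training point repeats, with probability at most $0.001$.
- No fair column is in the window, with probability at most $e^{-5}$.
- A decoy is in the window, with probability at most $5e^{-3\kappa/2}$.
- The selected column is fair but $|Y_W-X_W|>3H/4$. By Chebyshev's inequality, this has probability at most $4/(9\kappa)$.

Hence $\mathbb P_0(E)\ge0.97$.

Let $F$ be the event $\hat{\mathcal L}(S,W)+\Delta<\frac12+\frac12\tanh\eta$. If $F$ occurs and $W$ is biased, the certificate fails. Write $L_{-w}$ for $L$ with its $w$-th factor removed. Summing over the selected column and using (8),
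$$\delta\ge\mathbb P_1(F,\ W\text{ biased})=\mathbb E_{\mathbb P_0}\Big[\mathbf 1\{F,\ W\text{ fair}\}\,\frac{e^{\eta(Y_W-H)}}{200}\,L_{-W}\Big].$$
On $E$, the removed factor is at most $1+e^{\eta(Y_W-H)}/200\le2$, so $L_{-W}\ge1/4$. Also $e^{\eta(Y_W-H)}\ge e^{-2\eta H}=\sqrt\delta$. Consequently,
$$\mathbb P_0(F\cap E)\le800\sqrt\delta\le0.01.$$
On $E\setminus F$, the window gives $\hat{\mathcal L}(S,W)\le1/2$, and so $\Delta\ge\frac12\tanh\eta$. ∎

### B.9. Proof of Lemma 2

We share one secret for each $n$-subset, as in the scheme of Ito, Saito and Nishizeki [22]. Identify $\mathcal W$ with a cyclic group, and let $\mathcal U$ be the family of $n$-subsets of $\mathcal Z$. A tag is a function $\tau:\mathcal U\to\mathcal W$.

On input $(z_i,\tau_i)_{i\le n}$, the algorithm $\tilde{\mathcal A}$ returns $0$ if two of the $z_i$ coincide. Otherwise it returns $\sum_i\tau_i(\{z_1,\dots,z_n\})$.

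Given $(\mu,\mathcal A')$, draw a table $\sigma:\mathcal Z\times\mathcal U\to\mathcal W$ uniformly subject to
$$\sum_{z\in U}\sigma(z,U)=\mathcal A'(U)\quad\text{for every }U\in\mathcal U.$$
Let $\tilde\mu$ be the law of $(Z,\sigma(Z,\cdot))$ for $Z\sim\mu$. Part 1 holds by construction.

For Part 2, fix the $N$ untagged samples and let $\mathcal N$ be the set of their values. The vectors $\sigma(\cdot,U)$ are independent for different $U$. If $U\not\subseteq\mathcal N$, the entries $(\sigma(z,U))_{z\in\mathcal N}$ are independent and uniform, because one summand of the constraint is unobserved. If $U\subseteq\mathcal N$, they are uniform subject to one constraint, whose value $\mathcal A'(U)$ is part of the view.

The tags can therefore be simulated exactly from the view. Let $\Delta$ simulate them and then apply $\tilde\Delta$. ∎
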